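# Separating the search directions of long-step interior point algorithms based on the algebraic equivalent transformation

Claude

*Autonomous unpublished manuscript*

**Abstract** The long-step algorithm of Ai and Zhang can be combined with different functions in Darvay's algebraic equivalent transformation technique, and the known variants have iteration bounds of the same order. We prove that on individual problems they can be very far apart. Fix a rational update parameter $\tau\le 1/4$. Let $\varphi$ satisfy a growth condition that holds for $t$, $\sqrt t$ and $t-\sqrt t$, and let $\psi$ be a transforming function that is not an affine function of $\varphi$ on $[1,1/\tau]$. For every large $n$, we construct a linear program with $n$ variables and a starting point on its central path. If the neighbourhood parameter is at most a threshold depending on $\varphi$, the greedy algorithm with $\varphi$ reduces the duality gap by a factor independent of $n$ in every iteration. With $\psi$, halving the gap takes $\Omega(\sqrt n)$ iterations, however the step-lengths are chosen. For linear complementarity problems with a $\mathcal P$-matrix, the second count becomes $2^{\Omega(n)}$. On the same problems, these lower bounds also hold for every method whose trajectory stays in a narrow neighbourhood of the central path.

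**Keywords** Linear optimization · Linear complementarity problems · Interior point algorithms · Algebraic equivalent transformation technique · Lower bounds

## 1 Introduction

In this paper, we study how much the search direction can influence a long-step interior point algorithm. We work with the linear programming (LP) pair

$$\min\{\mathbf c^T\mathbf x: A\mathbf x=\mathbf b,\ \mathbf x\ge\mathbf 0\},\qquad \max\{\mathbf b^T\mathbf y: A^T\mathbf y+\mathbf s=\mathbf c,\ \mathbf s\ge \mathbf 0\},\tag{1}$$

where $A\in\mathbb R^{m\times n}$ has rank $m$, and with the linear complementarity problem (LCP)

$$\mathbf s=M\mathbf x+\mathbf q,\qquad \mathbf x,\mathbf s\ge\mathbf 0,\qquad \mathbf x^T\mathbf s=0.\tag{2}$$

Here $M\in\mathbb R^{n\times n}$ is a $\mathcal P$-matrix, i.e., all of its principal minors are positive. Such matrices are sufficient [11].

Ai and Zhang [1] obtained the complexity of short-step methods in a wide neighbourhood by splitting the right-hand side of the Newton system according to sign. Darvay [4] generated new search directions by applying a function $\varphi$ to the centering equation, which is known as the algebraic equivalent transformation (AET). The two ideas were combined by Darvay and Takács [6] for $\varphi(t)=\sqrt t$, and by E.-Nagy and Varga [8] for the function $t-\sqrt t$ of Darvay et al. [5]. Ai–Zhang type methods for sufficient LCPs appear in [9, 15], and a whole class of functions is analysed in the short-step setting in [10]. In these results, the function affects only the constants of the bound.

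E.-Nagy and Varga [8] compared $t$, $\sqrt t$ and $t-\sqrt t$ on 60 Netlib problems and found almost identical iteration counts. They expected a much larger effect for sufficient LCPs. This raises the question of how different two variants can be on the same problem, and whether one of them is always nearly as good as the others.

We answer this question for the algorithm of [8], with a common update parameter $\tau\le1/4$ and a perfectly centered start. The fast function $\varphi$ has to satisfy a growth condition, and its neighbourhood parameter has to be small enough ($1/8$ suffices for the three functions above). The slow function $\psi$ must not be an affine function of $\varphi$ on $[1,1/\tau]$. On our problems, which depend on these functions, the numbers of iterations are as follows.

| Method | Task | LP | $\mathcal P$-matrix LCP |
|---|---|---|---|
| $\varphi$, greedy step-lengths | reduce the gap by a factor $\varepsilon\le 1/2$ | $O(\log(1/\varepsilon))$ | $O(\log(1/\varepsilon))$ |
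| $\psi$, any step-lengths | halve the gap | $\Omega(\sqrt n)$ | $2^{\Omega(n)}$ |
| any polygonal path in a narrow neighbourhood | halve the gap | $\Omega(\sqrt n)$ | $2^{\Omega(n)}$ |

For LP, the order $\sqrt n$ cannot be increased, by the upper bound of [8]. The exponential gap for LCPs confirms the expectation of [8] in the worst case. The last row shows that long steps can be exponentially faster than short ones.

Earlier lower bounds exhibit problems that are hard for a method or for a class of methods. Todd and Ye [17] proved an $\Omega(n^{1/3})$ bound for long-step primal-dual algorithms, and Mut and Terlaky [14] came arbitrarily close to the exponent $1/2$ for a predictor-corrector method. Allamigeon et al. [2] showed that log-barrier methods are not strongly polynomial. In the other direction, a narrow-neighbourhood method for LP can match every wide-neighbourhood path up to a polynomial factor [3]. For sufficient LCPs, Ma et al. [12] reduced the dependence of the upper bound on the handicap to a square root. We know of no earlier result that separates two AET directions in the Ai–Zhang framework by an unbounded factor.

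Several of our tools are borrowed. We repeat constraints to give them weight, as in [7], approximate a curved boundary by a polygon, as in [17], and count segments of polygonal paths, as in [2]. Our LCPs iterate a tent map, as Telgarsky [16] did for neural networks; triangular $\mathcal P$-matrices were used against pivoting methods by Murty [13]. The new ingredient is a *detector*, a fixed linear system that recognizes the function used by the algorithm and leads the other functions into a hard part of the problem.

We use the following notation. Vectors are bold, $\mathbf e$ is the all-one vector, and products, quotients and functions of vectors are taken componentwise. We write $a^+=\max\{a,0\}$ and $a^-=\min\{a,0\}$, and $\|\cdot\|$ is the Euclidean norm. A *pair* consists of two complementary variables $(x_j,s_j)$. The superscripts $k$ and $l$ refer to iterations, and $\delta$ denotes the change of a quantity in one step. Arithmetic is exact.

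Section 2 describes the algorithms and gives a condition for fast progress. Section 3 defines and analyses the detector. Section 4 builds it into an LP and an LCP and proves the main theorem. Section 5 concludes.

## 2 The algebraic equivalent transformation technique

Fix a rational number $0<\tau\le1/4$. For a strictly feasible point $(\mathbf x,\mathbf s)$ of (1) or (2), let $\mu=\mathbf x^T\mathbf s/n$ and $\mathbf t=\mathbf{xs}/(\tau\mu)$. Thus $\mathbf t=\mathbf v^2$ in the notation of [8]. For every $\mathbf r\in\mathbb R^n$, exactly one direction preserves the linear equations of the problem and satisfies

$$\mathbf s\Delta\mathbf x+\mathbf x\Delta\mathbf s=\mathbf r.\tag{3}$$

### 2.1 Transforming functions

A *transforming function* is a twice continuously differentiable $\varphi:(1/4,\infty)\to\mathbb R$ whose derivative is positive everywhere and bounded on $(1/4,1]$. Put

$$f_\varphi(t)=\frac{\varphi(t)-\varphi(1)}{\varphi'(t)},\qquad p_\varphi(t)=-\frac{f_\varphi(t)}{\sqrt t},\qquad g_\varphi(t)=\frac{f_\varphi(t)^+}{f_\varphi(1/\tau)}.$$

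The AET direction toward the $\tau\mu$-center solves (3) with $\mathbf r=\tau\mu\sqrt{\mathbf t}\,\mathbf p$, where $\mathbf p=p_\varphi(\mathbf t)$.

For a positive integer $L$, let $\mathcal C_L$ be the set of transforming functions for which $g_\varphi$ is $L$-Lipschitz on $(1/4,2/\tau]$ and $1-t\le Lp_\varphi(t)$ on $(1/4,1]$. Every transforming function lies in $\mathcal C_L$ for all large $L$. We compare two functions by

$$\operatorname{dist}(\varphi,\psi)=\max_{1\le t\le1/\tau}|g_\varphi(t)-g_\psi(t)|.$$

This distance vanishes only if $\psi$ is an affine function of $\varphi$ on $[1,1/\tau]$. Indeed, $f_\varphi'(1)=f_\psi'(1)=1$ then forces $f_\varphi=f_\psi$ on this interval, and $1/f_\varphi$ is the derivative of $\log(\varphi-\varphi(1))$.

We call $\varphi$ *regular* if there are constants $c_\varphi,C_\varphi>0$ such that

- **(R1)** $c_\varphi(t-1)\le f_\varphi(t)\le C_\varphi(t-1)$ for all $t\ge1$.

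We also fix a number $0<\beta_\varphi\le1/8$ with the following two properties:

- **(R2)** $1-t+f_\varphi(t)\le p_\varphi(t)/8$ whenever $t\le1$ and $p_\varphi(t)\le\beta_\varphi$;
- **(R3)** $p_\varphi(t)\le2(1-t)$ whenever $1-\beta_\varphi/2\le t\le1$.

Such a number always exists, because a small value of $p_\varphi$ forces $t$ to be close to $1$, where $f_\varphi(t)=(t-1)(1+o(1))$. Under the hypothesis of (R2), we have $1-t\le\frac98p_\varphi(t)$, hence $t\ge3/4$.

For $t$, $\sqrt t$ and $t-\sqrt t$, the ratio $f_\varphi(t)/(t-1)$ equals $1$, $2v/(v+1)$ and $2v^2/(2v^2+v-1)$, respectively, where $v=\sqrt t$. These formulas show that all three functions are regular and that $\beta_\varphi=1/8$ is allowed.

### 2.2 The long-step algorithm

For $0<\beta\le1/8$, the wide neighbourhood $\mathcal W_\varphi(\tau,\beta)$ of [8] consists of the strictly feasible points with $\mathbf t>\mathbf e/4$ and $\|\mathbf p^+\|\le\beta$. Let $(\Delta\mathbf x_\pm,\Delta\mathbf s_\pm)$ solve (3) with $\mathbf r=\tau\mu\sqrt{\mathbf t}\,\mathbf p^\pm$.

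A *$\varphi$-run* is a finite sequence of points of $\mathcal W_\varphi(\tau,\beta)$ whose steps have the form

$$(\delta\mathbf x,\delta\mathbf s)=\alpha_1(\Delta\mathbf x_-,\Delta\mathbf s_-)+\alpha_2(\Delta\mathbf x_+,\Delta\mathbf s_+),\qquad\alpha_1\ge0,\quad0\le\alpha_2\le1.$$

The step-lengths may be selected in any way. All our runs start from a given point with $\mathbf x^0\mathbf s^0=\mathbf e$. The algorithm of [8], which makes sense for both (1) and (2), selects them greedily.

> **Algorithm 1** (greedy long-step algorithm with the function $\varphi$)
>
> While $\mathbf x^T\mathbf s>\varepsilon$:
> 1. Compute $(\Delta\mathbf x_-,\Delta\mathbf s_-)$ and $(\Delta\mathbf x_+,\Delta\mathbf s_+)$.
> 2. Take the step with $\alpha_2=1$ and the largest $\alpha_1\in[0,1]$ for which the new point lies in $\mathcal W_\varphi(\tau,\beta)$.

We use Algorithm 1 with $\beta\le\beta_\varphi$, so $\mathbf t\ge\frac34\mathbf e$ in the neighbourhood. Hence, if the supremum of the allowed values of $\alpha_1$ is not attained, the limit point has $\mu=0$, and we stop with this exact solution.

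For a single pair, we write $w$ for its product and $t,p,r$ for its coordinates in $\mathbf t$, $\mathbf p$ and $\mathbf r=\mathbf s\,\delta\mathbf x+\mathbf x\,\delta\mathbf s$. The first lemma collects elementary properties of a step.

**Lemma 1** *The following hold for every pair in every step of a run.*

*(a) Along the step, the product is at most $\max\{w,\tau\mu(1+p^+/2)^2\}$. In particular, $\mathbf{xs}\le\mathbf e$ on the whole polygonal path of the run.*

*(b) Each variable is multiplied by less than $9/4$.*

*(c) If $a$ is the relative change of either variable, then $\delta w=(1+a)r-wa^2$.*

*Proof* The two relative changes add up to $r/w$, which gives (c). Both exceed $-1$, and $r/w\le p^+/\sqrt t\le1/4$, which gives (b). By the inequality of arithmetic and geometric means, the product $w(\vartheta)$ after a fraction $\vartheta$ of the step satisfies

$$\sqrt{w(\vartheta)}\le\sqrt w+\frac{\vartheta r}{2\sqrt w}=\sqrt{\tau\mu}\left(\sqrt t+\frac\vartheta2(\alpha_1p^-+\alpha_2p^+)\right).\tag{4}$$

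Considering $t\ge1$ and $t<1$ separately, we get the first claim of (a). The second follows by induction. ∎

The next lemma shows that Algorithm 1 is fast when all relative changes are bounded. Its proof follows the pattern of [1, 8]. Let $\mathbf a_\pm=\Delta\mathbf x_\pm/\mathbf x$ and $\mathbf b_\pm=\Delta\mathbf s_\pm/\mathbf s$.

**Lemma 2** *Let $\varphi$ be regular and $S\ge1$. There are $c>0$ and $n_0$ such that the following holds for all $n\ge n_0$ and $\beta\le\beta_\varphi$. Suppose that a point of $\mathcal W_\varphi(\tau,\beta)$ satisfies*

$$\|\mathbf a_-\|_\infty,\|\mathbf b_-\|_\infty\le S,\quad\|\mathbf a_+\|,\|\mathbf b_+\|\le S\beta,\quad\|\mathbf a_+\|_\infty,\|\mathbf b_+\|_\infty\le\tfrac13,\quad\|\mathbf a_+\mathbf b_+\|\le\tfrac\beta8.\tag{5}$$

*Then the step of Algorithm 1 is well defined and multiplies $\mu$ by at most $1-c$.*

*Proof* Let $\alpha>0$ be small in terms of $S$, $c_\varphi$ and $C_\varphi$, and put $c=c_\varphi\alpha/2$. By (4), every strictly feasible point reached with $\alpha_1\ge\alpha$ and $\alpha_2=1$ satisfies

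$$n\mu_{\rm new}\le\tau\mu\left\|\sqrt{\mathbf t}+\tfrac12(\alpha\mathbf p^-+\mathbf p^+)\right\|^2.$$

Since $\mathbf e^T\mathbf t=n/\tau$, condition (R1) gives $\sqrt{\mathbf t}^{\,T}\mathbf p^-\le-\frac34c_\varphi n/\tau$ and $\|\mathbf p^-\|^2\le C_\varphi^2n/\tau$. Moreover, $\sqrt{\mathbf t}^{\,T}\mathbf p^+\le\sqrt n$. Thus

$$\mu_{\rm new}/\mu\le1-\tfrac34c_\varphi\alpha+\tfrac14C_\varphi^2\alpha^2+O(n^{-1/2})\le1-c.$$

It remains to show that the step with $\alpha_1=\alpha$ stays in the neighbourhood. Its relative changes $\mathbf a=\alpha\mathbf a_-+\mathbf a_+$ and $\mathbf b=\alpha\mathbf b_-+\mathbf b_+$ are at most $1/2$ in absolute value, so it is strictly feasible. The new products are $\tau\mu(\tilde{\mathbf t}+\mathbf{tab})$, where $\tilde{\mathbf t}=\mathbf t+\sqrt{\mathbf t}(\alpha\mathbf p^-+\mathbf p^+)$. By (R1) and (R2), $\tilde{\mathbf t}\ge\mathbf t/2$ and $\tilde{\mathbf t}\ge\mathbf e-\mathbf p^+/8$. Therefore

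$$\tilde{\mathbf t}+\mathbf{tab}\ge\tilde{\mathbf t}(\mathbf e-2|\mathbf{ab}|)\ge(1-2\alpha^2S^2)\mathbf e-\mathbf u,$$

where $\mathbf u=\mathbf p^+/8+2\alpha S(|\mathbf a_+|+|\mathbf b_+|)+2|\mathbf a_+\mathbf b_+|$. If $\alpha S^2\le1/32$, then $\|\mathbf u\|\le\beta/2$. For small $\alpha$, we obtain

$$\mathbf t_{\rm new}\ge(1+c)\left((1-2\alpha^2S^2)\mathbf e-\mathbf u\right)\ge\mathbf e-\mathbf u,$$

and (R3) gives $\|\mathbf p_{\rm new}^+\|\le2\|\mathbf u\|\le\beta$. ∎

Finally, we define two sets of strictly feasible points:

$$\mathcal N=\{\mu\le1,\ \|\mathbf{xs}-\mu\mathbf e\|_\infty\le\mu/2\},\qquad\mathcal B=\{\mathbf{xs}\le2\mathbf e\}.$$

We call $\mathcal N$ the *narrow neighbourhood*. For $\mu\le 1$, it contains the usual Euclidean neighbourhoods of radius at most $1/2$. Both $\mathcal N$ and the paths of all runs lie in $\mathcal B$.

## 3 The detector

If one variable of a pair is frozen at $1$, then the other equals the product and changes by exactly $r$ in each step. Linear constraints can therefore read values of $g_\psi$ from such pairs. At a central point, however, all products are equal and all AET directions are parallel. The detector first makes the greedy step imprint different, prescribed products on some pairs. It then freezes one variable of each of them and compares their movement with that predicted by $g_\varphi$.

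### 3.1 Definition

Fix a regular $\varphi\in\mathcal C_L$ and put $\eta=1/(8L)$. Choose rational numbers $1=\theta_1>\dots>\theta_d>0$, and let

$$\omega_i=1-(1-\tau)\theta_i^2,\qquad\text{so that}\qquad\tau=\omega_1<\omega_2<\dots<\omega_d<1.$$

We choose them so that every point of $[1,1/\tau]$ is within $1/(4L^2)$ of some $\omega_i/\tau$ with $i\ge2$. Take rational $\gamma_i$ with $|\gamma_i-g_\varphi(\omega_i/\tau)|\le\eta/2$. If $\psi\in\mathcal C_L$ and $\operatorname{dist}(\varphi,\psi)\ge1/L$, the Lipschitz property gives

$$|g_\psi(\omega_i/\tau)-\gamma_i|\ge3\eta\quad\text{for some }i\ge2.\tag{6}$$

The detector also depends on three large integers $G$, $\Gamma$ and $K$, chosen in this order. From now on, a bar denotes the complementary partner of a variable. The detector consists of a *clock* pair $(y_0,\bar y_0)$ and of *sensor* pairs $(y_i,\bar y_i)$ and $(z_i,\bar z_i)$ for $1\le i\le d$. Their products are $w_i=y_i\bar y_i$ and $w_i'=z_i\bar z_i$. At the starting point, these products are $1$, and

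$$\bar y_0=1,\qquad\bar y_i=K+1,\qquad\bar z_i=K.$$

Let $\pi=1-y_0$ be the *progress*, and let $\Lambda_i=\frac1K+\frac1{K+1}+K\theta_i\pi$. The *errors* $E_0,E_i,E_i'$ are defined by

$$\bar y_0=1+E_0,\qquad\bar y_i=1+\bar z_i+E_i,\qquad y_i+z_i=\Lambda_i+E_i'.\tag{7}$$

The *tests* are the affine functions

$$\xi_i^\pm=\Gamma\big[\pm(y_i-\omega_i+\gamma_i\pi)-\eta\pi-G(\tau-y_1)\big],\qquad2\le i\le d.\tag{8}$$

A point is *quiet* if all tests are at most $1$. We require $G\ge\max\{50,2/\tau\}$, $\Gamma\ge300$ and $K\ge2/\tau$. Then all tests are nonpositive at the starting point.

In a run, let $k(\rho)$ be the first index with $\pi^k\ge\rho$, or $\infty$ if there is none. The iterates with $k\le k(1/8)$, and the steps between them, form the *initial part*. The right-hand side $r$ of the clock in a step is denoted by $-h$. We put $\sigma=K^{-1/3}$.

Consider a sequence of problems, indexed by their size $n$, with starting points satisfying $\mathbf x^0\mathbf s^0=\mathbf e$. It *carries the detector* if there are constants $\lambda,Q,S>0$ and numbers $T_n\to\infty$ such that the following hold for large $n$.

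- **(D1)** There are at least $(1-K^{-3})n$ copies of the clock, and at least $\lambda n$ copies of each detector pair. The remaining pairs are called *trap pairs*. Along every run, all copies of a pair are equal. At other points, the detector variables refer to the first copy, or to the average if all copies share one of their two variables.
- **(D2)** At every point of $\mathcal B$ with $w_0\le1$, the errors are at most $K^{-3}$ in absolute value.
- **(D3)** Let $\psi\in\mathcal C_L$ and take a $\psi$-run with at most $T_n$ steps. Each step of its initial part has a number $0\le u\le Q/\sqrt n$ such that $r\le u$ for all detector pairs and every error changes by at most $K^{-3}h+u$. Moreover, $\sum u\le Q$.
- **(D4)** Suppose that $h\le1/100$ in the first step of a run and that no test changes by more than $1/100$. Then each trap pair has a variable that changes by at most half of its value.
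- **(D5)** Every quiet iterate of a $\varphi$-run with $\beta\le\beta_\varphi$ satisfies (5).
- **(D6)** Every polygonal path in $\mathcal B$ from the starting point to a point where some test is at least $300$ has at least $T_n$ segments.

### 3.2 Analysis of the detector

In the rest of Section 3, we work with such a sequence. The constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $\tau$, $\varphi$ and $L$. We take $K$ large, and then $n$ large in terms of all other constants. In particular, (D3) gives $\max u\to0$ and $\sum u^2\to0$ as $n\to\infty$, so these quantities are negligible even after multiplication by a power of $K$. All estimates are uniform in $\beta$.

The first lemma uses only (D1) and (D2), so we may apply it later when verifying (D3).

**Lemma 3** *Let $\psi\in\mathcal C_L$. Every $\psi$-run has the following properties.*

*(a) At each iterate, $\mu=1-\pi+O(K^{-3})$ and $\pi\ge-O(K^{-3})$. Each detector pair has $p^+\le(\lambda n)^{-1/2}$ and $t\ge1-K^{-3}$.*

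*(b) We have $\pi^1=O(K^{-2})$. If $\sigma\le\rho\le1/8$ and $k\le k(\rho)$, then $\pi^k\le3\rho$.*

*(c) In the initial part, $\mu>1/2$, all products lie in $[\tau/8,1]$, $h\ge0$ and $\sum h\le2$. Every pair satisfies*

$$r=-h\big(g_\psi(t)+O(K^{-3})\big)+r^+.\tag{9}$$

*Proof* All products are at most $1$, so $|\mu-w_0|\le K^{-3}$ by (D1). By (D2), $w_0=y_0+O(K^{-3})$. The bound on $p^+$ follows from the number of copies, and the bound on $t$ from $1-t\le Lp^+$. This proves (a).

Lemma 1(b), applied to $y_1+z_1$, gives $\pi^{k+1}\le\frac94\pi^k+O(K^{-2})$. This proves (b).

In the initial part, we therefore have $\mu>1/2$ and $1/4<t\le2/\tau$. The clock has $t=t_0=1/\tau+O(K^{-3})$, so $h\ge0$. By (4), each step decreases $\sqrt{w_0}$ by at least $h/2$, whence $\sum h\le2$. Finally, $r^-=-hg_\psi(t)/g_\psi(t_0)$ and $g_\psi(t_0)=1+O(K^{-3})$. ∎

Next, we solve the Newton system of a sensor. Let $a_i=\delta\bar z_i/\bar z_i$, $b_i=\delta\bar y_i/\bar y_i$ and $D_i=z_i+y_i\bar z_i/\bar y_i$.

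**Lemma 4** *Let $\psi\in\mathcal C_L$. In the initial part of a $\psi$-run with at most $T_n$ steps, we have $\bar z_i=\Theta(1/\Lambda_1)$, $D_i=\Theta(\Lambda_1)$, and*

$$\sum_{l<k}h^l=\pi^k+O(K^{-3}),\tag{10}$$

$$a_i=-\frac{K\theta_ih}{D_i}+O(h+K^2u),\qquad b_i=\frac{\bar z_i}{\bar y_i}a_i+O(K^{-3}h+u).\tag{11}$$

*Proof* The clock equation $\bar y_0\delta y_0+y_0\delta E_0=-h$ gives $\delta\pi=h+O(K^{-3}h+u)$. Summing $\delta w_0=-h+\delta E_0\,\delta y_0$, we obtain (10).

By Lemma 3(a), $\Lambda_i\ge1/K$ and $\Lambda_i=\Theta(\Lambda_1)$. Since $\bar y_i>\bar z_i$,

$$\frac{\tau}{8\bar z_i}\le z_i\le D_i\le y_i+z_i\le\frac2{\bar z_i}.$$

Together with (7), this gives the orders of $\bar z_i$ and $D_i$.

Let $r_i,r_i'$ be the right-hand sides of the two pairs of the sensor. Substituting their Newton equations into the differences of (7), we get

$$-D_ia_i=K\theta_i\,\delta\pi+\delta E_i'+\frac{y_i\,\delta E_i}{\bar y_i}-\frac{r_i}{\bar y_i}-\frac{r_i'}{\bar z_i}.$$

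Here $r_i,r_i'=O(h+u)$, $1/D_i=O(K)$ and $D_i\bar z_i\ge\tau/8$. This gives the first part of (11). The second follows from $\delta\bar y_i=\delta\bar z_i+\delta E_i$. ∎

By (10), the progress is nondecreasing up to an error $O(K^{-3})$. Once it reaches $\sigma$, the sensors display the function $g_\psi$. Let $\hat w_i$ be the value of $w_i$ at iterate $k(\sigma)$. By Lemma 3,

$$\hat w_i\ge\tau-O(\sigma).\tag{12}$$

**Lemma 5** *Under the assumptions of Lemma 4, let $k(\sigma)\le k\le k(1/8)$ and $i\ge1$. With sums taken over $k(\sigma)\le l<k$, iterate $k$ satisfies*

$$y_i=w_i+O(\sigma),\qquad w_i=\hat w_i+\sum r_i^l+O(\sigma),\qquad w_i=\hat w_i+O(\pi),\tag{13}$$

$$y_i=\hat w_i-g_\psi(\hat w_i/\tau)\,\pi+\sum(r_i^l)^++O(\pi^2+\sigma).\tag{14}$$

*Proof* In this range, $\Lambda_1\ge K\sigma/2$. Thus $\bar z_i=O(\sigma^2)$, which gives the first estimate. By (11), $a_i=O(h/\sigma+K^2u)$ and $b_i=O(\sigma h+K^2u)$. Lemma 1(c) gives $\delta w_i-r_i=b_ir_i-w_ib_i^2$, and these terms sum to $O(\sigma)$. This is the second estimate.

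Together with (9) and (10), it implies $w_i\ge\hat w_i-O(\pi)$. Lemma 1(a), Lemma 3(a) and (12) give $w_i\le\hat w_i+O(\sigma)$. This completes (13).

Consequently, the pair $(y_i,\bar y_i)$ has $t=\hat w_i/\tau+O(\pi^k)$ in all steps of the sum. Inserting this into (9) and using (10), we obtain (14). ∎

For Algorithm 1, we can also determine $\hat w_i$. The first step pushes the fastest sensor to the boundary of the neighbourhood. After that, this sensor cannot lose more of its product, which keeps the second-order terms of all sensors small.

**Lemma 6** *Consider at most $T_n$ steps of Algorithm 1 with the function $\varphi$, and suppose that $\sum u\le\sigma$. Then $w_i^k=\omega_i+O(\sigma)$ for $1\le k\le k(\sigma)$ and $1\le i\le d$.*

*Proof* In the first step, $r=-h$ for all pairs. By Lemma 3(b) and (10), $h=O(K^{-2})$. Since $h=\alpha_1\tau f_\varphi(1/\tau)$, we have $\alpha_1<1$. By maximality, some pair has $t\le1$ after the step, so its product is at most $\tau$.

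This pair is not the clock. By Lemma 1(b), the tests change by $O(\Gamma G/K)$, so (D4) applies. Lemma 1(c) then shows that all trap products exceed $1/2$. Hence the pair belongs to a sensor.

At the starting point, all $D_i$ have the same value $D$. Put $a=Kh/D=O(1)$. By (11), both $a_i$ and $b_i$ equal $-\theta_ia+O(1/K)$. Therefore both products of sensor $i$ become $1-\theta_i^2a^2+O(1/K)$. One of these products is at most $\tau$, and all are at least $\tau-O(1/K)$ by Lemma 3. Since $\theta_1=1$ is the largest $\theta_i$, we get $1-a^2=\tau+O(1/K)$. Thus, after the first step,

$$w_i=\omega_i+O(1/K),\qquad w_1'=\tau+O(1/K).$$

Now sum $\delta w_1'=(1+a_1)r_1'-w_1'a_1^2$ over the steps $1\le l<k$. We have $0<1+a_1<9/4$ and $r_1'\le u$, and the final value of $w_1'$ is at least $\tau-O(\sigma)$. Hence $\sum a_1^2=O(\sigma)$.

By (11), $b_i=O(|a_1|+h+K^2u)$, and by (10), $\sum h=O(\sigma)$. Thus $\sum b_i^2=O(\sigma)$ and $\sum|r_i|=O(\sigma)$. Lemma 1(c) completes the proof. ∎

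### 3.3 Fast and slow runs

We can now choose $G$ so that Algorithm 1 with $\varphi$ passes all tests.

**Lemma 7** *Let $G$ be large in terms of $\tau,\varphi,L$, and let $K$ be large in terms of $G$ and $\Gamma$. There is a $c>0$ independent of $n$ such that, for all large $n$ and all $\beta\le\beta_\varphi$, Algorithm 1 with $\varphi$ is well defined and satisfies $\mu^{k+1}\le(1-c)\mu^k$.*

*Proof* By (D5) and Lemma 2, it suffices to show that all iterates are quiet. The starting point is quiet. Suppose that the iterates before $k\ge1$ are quiet. Then each of the first $k$ steps multiplies $\mu$ by at most $1-c$, so at most $1/c$ of them belong to the initial part. For large $n$, Lemmas 4–6 apply to this part, with $\sum u\le\sigma$. Let $\rho_1\le1/8$ be a small constant.

*Case 1: $k\le k(\sigma)$.* By (7) and Lemma 6, $y_i=\omega_i-y_i\bar z_i+O(\sigma)$. By Lemma 4,

$$y_i\bar z_i=w_i\bar z_i/\bar y_i=\Theta\big(1/(1+\Lambda_1)\big).$$

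Thus $y_i\bar z_i\le Gy_1\bar z_1$ for large $G$. Every test is then at most $O(\Gamma G\sigma)$, which is less than $1$ for large $K$.

*Case 2: $k(\sigma)<k\le k(\rho_1)$.* By (14) and Lemma 6,

$$|y_i-\omega_i+\gamma_i\pi|\le\eta\pi/2+O(\pi^2+\sigma).$$

We fix $\rho_1$ so small that the right-hand side is at most $\eta\pi+O(\sigma)$ for $\pi\le3\rho_1$. By (13), $y_1\le\tau+O(\sigma)$. Again, every test is at most $O(\Gamma G\sigma)$.

*Case 3: $k>k(\rho_1)$.* From iterate $k(\rho_1/6)$ on, we have $\mu\le1-\rho_1/7$. By Lemma 3(b) and (10), the steps between $k(\rho_1/6)$ and $k(\rho_1)$ have $\sum h\ge\rho_1/3$.

If $w_1>\tau(1-\rho_1/14)$ before each of these steps, then the corresponding $t$ is at least $1+\rho_1/14$. In that case, (R1), (9) and (13) give $w_1\le\tau-\Theta(\rho_1^2)$ at iterate $k(\rho_1)$. In either case, some iterate of this range has $w_1\le\tau-c_1$, where $0<c_1\le\tau\rho_1/14$ depends only on $\tau,\varphi,L$.

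By Lemma 1(a) and Lemma 3(a), this inequality persists up to iterate $k$. Thus (D2) gives $\tau-y_1\ge c_1/2$. The other terms in the brackets of (8) are $O(1)$, so all tests are negative for large $G$. ∎

With $G$ fixed, we choose $\Gamma$ so that the other methods fail a test.

**Lemma 8** *Let $\Gamma$ be large in terms of $G$, let $K$ be large in terms of both, and let $n$ be large. Then at least $T_n$ steps are needed to reach $\mu\le1/2$ by*

*(a) any $\psi$-run with $\psi\in\mathcal C_L$ and $\operatorname{dist}(\varphi,\psi)\ge1/L$;*

*(b) any polygonal path in $\mathcal N$ from the starting point.*

*Proof* Suppose that fewer steps suffice. By (D6), all tests stay below $300$, that is,

$$|y_i-\omega_i+\gamma_i\pi|\le\eta\pi+G(\tau-y_1)+300/\Gamma\qquad(2\le i\le d)\tag{15}$$

on the whole path.

(a) Choose $i$ as in (6), and put $\chi=G\sigma+1/\Gamma$. At iterate $k(\sigma)$, the estimates (12), (13) and (15) give $\hat w_i=\omega_i+O(\chi)$.

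Let $\rho_2\le\tau/(3L)$ be a small constant, and consider iterate $k(\rho_2)$, where $\rho_2\le\pi\le3\rho_2$. If $\rho_2$ and $\chi$ are small, then (13) and $\omega_i>\tau$ show that $w_i>\tau$ from $k(\sigma)$ to $k(\rho_2)$. Hence $r_i^+=0$ in these steps, and (14) gives

$$y_i=\omega_i-g_\psi(\omega_i/\tau)\pi+O(\pi^2+\chi).$$

Since $g_\psi(1)=0$ and $L\pi\le\tau$, we have $g_\psi(\hat w_1/\tau)\pi\le(\hat w_1-\tau)^+$. Thus (12) and (14) give $y_1\ge\tau-O(\pi^2+\sigma)$. Substituting both estimates into (15), we obtain

$$3\eta\pi\le\eta\pi+O(G\pi^2+\chi).$$

This is false if we first take $\rho_2$ small in terms of $G$, and then $\Gamma$ and $K$ large.

(b) The path contains a point with $\mu=3/5$. There, $w_0\le9/10$ and $w_1\ge3/10$. By (D2), $\pi\ge1/11$ and $\bar z_1\le4/(y_1+z_1)=O(1/K)$. Hence $y_1\ge3/10-O(1/K)\ge\tau+1/25$. Since $G\ge50$ and $\Gamma\ge300$, the right-hand side of (15) is negative, a contradiction. ∎

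## 4 The separating problems

We fix $G$, $\Gamma$ and $K$ according to Lemmas 7 and 8, and construct problems that carry the detector. In this section, constants in $O(\cdot)$ may depend on these three numbers. We take a small rational $\lambda>0$, then a large $n$, and put $N=\lceil\lambda n\rceil$. A dependence on $\lambda$ is indicated by $O_\lambda(\cdot)$.

### 4.1 Linear programming

Let $J=\lceil\lambda^2\sqrt n\rceil$ and $\nu_j=11+j/J$ for $0\le j\le J$. The dual variables are $y_0,\dots,y_d$, together with two variables $\zeta_1,\zeta_2$ for each test $\xi$. The dual constraints are the following:

- $N$ copies each of $y_i\ge0$ and $z_i:=\Lambda_i-y_i\ge0$, for $1\le i\le d$;
- for each test, $J^2$ copies each of $\zeta_1\ge0$ and $\zeta_2\ge0$;
- for each test, one copy of $\ell_j:=\zeta_2-2\nu_j(\xi+\zeta_1)+\nu_j^2\ge0$, for $0\le j\le J$;
- $N_0$ copies of $y_0\ge0$, where $N_0$ makes the total number of constraints $n$.

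These determine $A$, which has full row rank, and $\mathbf c$. We start from the values of Section 3.1 and $\zeta_1=\zeta_2=1$. Then all slacks are positive and $\ell_j\ge11$. Put $\mathbf x^0=\mathbf e/\mathbf s^0$ and $\mathbf b=A\mathbf x^0$. A barred variable is the average of the primal variables belonging to the copies of a constraint.

**Lemma 9** *For small $\lambda$, these problems carry the detector with $T_n=J/41$.*

*Proof* Condition (D1) follows from counting and from the uniqueness of the Newton directions. In the system $A(\mathbf x-\mathbf x^0)=\mathbf 0$, the rows of $\zeta_1$ and $\zeta_2$ read

$$J^2(\bar\zeta_1-1)=\sum_j2\nu_j(\bar\ell_j-\bar\ell_j^0),\qquad J^2(1-\bar\zeta_2)=\sum_j(\bar\ell_j-\bar\ell_j^0).\tag{16}$$

We have $E_i'=0$, and the remaining rows give

$$E_i=\frac{J^2}N\sum_\xi\frac{\partial\xi}{\partial y_i}(\bar\zeta_1-1),\qquad E_0=\frac{NK}{N_0}\sum_{i}\theta_i(\bar z_i-K)+\frac{J^2}{N_0}\sum_\xi\frac{\partial\xi}{\partial y_0}(\bar\zeta_1-1).\tag{17}$$

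By (16), every feasible point has $\sum_j\bar\ell_j\le J^2+J+1$ and $1/2\le\bar\zeta_1\le30$. Hence $\zeta_1\le4$ on $\mathcal B$. At a quiet point of $\mathcal B$, it follows that $\xi+\zeta_1\le5$, so

$$\ell_j\ge11,\qquad\bar\zeta_1=1+O(1/J),\qquad\bar\zeta_2=1+O(1/J).\tag{18}$$

*(D2).* By (17), $E_i=O(\lambda^3)$ and $E_0\ge-O(\lambda)$. If $w_0\le1$, then $y_0\le1+O(\lambda)$, so $y_i+z_i\ge1/K$. Since $\bar y_i>\bar z_i$, we get $\bar z_i\le4K$. Now (17) gives $E_0=O(\lambda)$.

*(D3).* Let $a,b$ be the relative changes of a pair. The orthogonality of primal and dual directions gives

$$\sum w(a^2+b^2)=\sum r^2/w,\tag{19}$$

where the sums run over all $n$ pairs. In the initial part, the right-hand side is $O(nh^2+1)$, by Lemma 3(c) and $\|\mathbf p^+\|\le\beta$. Counting copies, we obtain

$$\delta\bar z_i=O\big((h\sqrt n+1)/\sqrt N\big),\qquad\delta\bar\zeta_1=O\big((h\sqrt n+1)/J\big).$$

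By (17), each error changes by $O(\sqrt\lambda\,(h+n^{-1/2}))$. Detector pairs have $r\le p^+\le(\lambda n)^{-1/2}$. Since $T_n\le\sqrt n$, we may take $u=(\lambda n)^{-1/2}$ and $Q=\lambda^{-1/2}$.

*(D4).* Both ends of the step are quiet. By (18), $\bar\zeta_1$ and $\bar\zeta_2$ change by $O(1/J)$. Then $\zeta_1$ and $\zeta_2$ change by at most $1/50$, and $|\delta\ell_j|<1$.

*(D5).* For the two Newton directions, (19) reads $\sum t(a_\pm^2+b_\pm^2)=\|\mathbf p^\pm\|^2$. Since $t\ge3/4$, we get $\|\mathbf a_+\|^2+\|\mathbf b_+\|^2\le\frac43\beta^2$. This gives the last three conditions of (5).

By (R1), $\|\mathbf p^-\|^2=O(n)$. Each repeated constraint has at least $\lambda^4n$ copies, so its pair has $a_-,b_-=O_\lambda(1)$. Every dual variable is the slack of such a constraint, and it is at most $2$ at a quiet iterate. Thus $\Delta\mathbf y_-$ is $O_\lambda(1)$, and by (18), so is the relative change of each $\ell_j$. The same holds for $\bar\ell_j$, because $|a_-+b_-|\le C_\varphi$ by (R1).

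*(D6).* Put $X=\xi+\zeta_1$ for the test that reaches $300$. Along the path, $X$ crosses the interval $[11,12]$. Consider a point of $\mathcal B$ with $X$ in this interval, and let $H=\zeta_2-X^2$. Then $\ell_j=H+(X-\nu_j)^2$, so feasibility gives $H\ge-1/J^2$. Hence $\zeta_2\ge120$ and $\bar\zeta_2\le1/2$. If $H\ge1/J^2$, then (16) and comparison with an integral give

$$\frac{J^2}2\le\sum_j\bar\ell_j\le\sum_j\frac2{H+(X-\nu_j)^2}\le\frac2H+\frac{8J}{\sqrt H}\le\frac{10J}{\sqrt H}.$$

In all cases, therefore, $-1/J^2\le H\le400/J^2$.

Suppose that $X$ changes by $\Delta$ inside $[11,12]$ along a straight piece of the path. The value of $H$ at its midpoint exceeds the average at its ends by $\Delta^2/4$. Thus $|\Delta|\le41/J$, and the crossing needs at least $J/41$ segments. ∎

### 4.2 Linear complementarity problems

In the equations below, the variables on the left are the coordinates of $\mathbf s$, and their partners are the coordinates of $\mathbf x$. We take $N_0$ copies of the clock and $N$ copies of each sensor, with

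$$\bar y_0=1+\lambda(y_0-1),\qquad\bar y_i=1+\bar z_i+\lambda\Big(y_i-\frac1{K+1}\Big),\qquad z_i=\Lambda_i-y_i+\lambda(\bar z_i-K).\tag{20}$$

The progress and the tests are computed from the first copies.

For each test $\xi$, we add $N$ layers of two pairs. Put $X_0=\xi$, and for $1\le j\le N$, let

$$\bar\zeta_j=(\zeta_j-\zeta_j^0)+300-3X_{j-1},\qquad\bar\zeta_j'=(\zeta_j'-\zeta_j'^{\,0})+600-3X_{j-1},\tag{21}$$

where $X_j$ abbreviates $(\zeta_j-\zeta_j^0)-2(\zeta_j'-\zeta_j'^{\,0})$. At the starting point, $X_0^0\le0$ and $X_j^0=0$ for $j\ge1$. We set $\zeta_j^0=1/(300-3X_{j-1}^0)$ and $\zeta_j'^{\,0}=1/(600-3X_{j-1}^0)$, so all initial products are $1$. Again, $N_0$ makes the total size $n$.

The matrix $M$ is block triangular, with diagonal blocks $(\lambda)$, $\begin{pmatrix}\lambda&1\\-1&\lambda\end{pmatrix}$ and $(1)$. Hence it is a $\mathcal P$-matrix. It has $O(n)$ nonzero entries, and all data come from a finite set of rationals independent of $n$.

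**Lemma 10** *For small $\lambda$, these problems carry the detector with $T_n=2^N$.*

*Proof* Condition (D1) follows by counting and by solving the Newton system block by block.

*(D2).* If $w_0\le1$, then $y_0\le1$. By (20), $\bar y_i\ge\bar z_i+1/2$ and $y_i+z_i\ge1/K$. Thus $y_i\le4$ and $\bar z_i\le4K$, and all errors are $O(\lambda)$.

*(D3).* Let $u$ be the largest $r^+$ among the detector pairs, so $u\le(\lambda n)^{-1/2}$. The clock has $|\delta y_0|\le2h$. The Newton system for $(\delta y_i,\delta\bar z_i)$ has right-hand side $O(h+u)$ and matrix

$$\begin{pmatrix}\bar y_i+\lambda y_i&y_i\\-\bar z_i&z_i+\lambda\bar z_i\end{pmatrix}.$$

Its entries are $O(1)$, and its determinant is at least $\bar y_iz_i\ge\tau/8$. So the detector variables change by $O(h+u)$, and the errors by $O(\lambda(h+u))$.

For a detector pair, it follows that $r^+=\delta w-r^-+O((h+u)^2)$. Summing over the $2d+1$ pairs and the steps of the initial part, and using Lemma 3(c), we get $\sum u\le O(1)+O(\max u)\sum u$. For large $n$, this gives $\sum u=O(1)$, regardless of the number of steps.

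*(D6).* By (21), on $\mathcal B$ we have

$$(\zeta_j-\zeta_j^0)-(3X_{j-1}-300)^+=\min\{\zeta_j-\zeta_j^0,\bar\zeta_j\}\in[-1/300,\sqrt2\,],$$

and the analogous statement holds for $\zeta_j'$. Therefore

$$|X_j-F(X_{j-1})|\le3,\qquad\text{where }F(X)=(3X-300)^+-2(3X-600)^+.\tag{22}$$

Call a value *low* if it is at most $12$, and *high* if it is at least $297$. By (22), $X_j$ is low when $X_{j-1}$ is low or high, and $X_j$ is high when $X_{j-1}=200$.

Along the path, $X_0$ passes from low to high. By continuity and induction, there are $2^j+1$ successive points at which $X_j$ is alternately low and high. Since $X_N$ is monotone on each segment, the path has at least $2^N$ segments.

*(D4).* At a quiet iterate, (22) gives $X_j\le3$ for all $j$. Thus $\bar\zeta_j,\bar\zeta_j'\ge290$ and $\zeta_j,\zeta_j'\le1/290$. Consider any solution of (3). For a pair $(\zeta,\bar\zeta)$ of layer $j$, the relative change $b$ of $\bar\zeta$ satisfies

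$$(\bar\zeta+\zeta)b=\zeta r/w-3\,\delta X_{j-1},\qquad\delta\zeta=\zeta(r/w-b).$$

Let $P_j$ be the larger value of $|r/w|$ in layer $j$. Put $V_0=|\delta\xi|$ and $V_j=(P_j+V_{j-1})/90$. By induction, $V_j$ bounds $|\delta X_j|$ and both values of $|b|$ in layer $j$. Moreover,

$$\|(V_j)_{j\ge1}\|\le\big(\|(P_j)_{j\ge1}\|+|\delta\xi|\big)/89,\tag{23}$$

in both the Euclidean and the maximum norm. In the first step, $P_j=h$, so (D4) follows.

*(D5).* One copy of (20) is an LCP with a fixed $\mathcal P$-matrix. Every $\mathcal P$-matrix belongs to $\mathcal P_*(\kappa)$ for some $\kappa\ge0$ [11], that is, its directions satisfy $\sum\Delta x_j\Delta s_j\ge-4\kappa\sum(\Delta x_j\Delta s_j)^+$. Summing over the $2d+1$ detector pairs, we therefore have

$$\sum t(a_\pm^2+b_\pm^2)\le(1+2\kappa)\sum(p^\pm)^2.$$

These pairs have $3/4\le t\le1/(\tau\lambda)$ and $p^+\le\beta(\lambda n)^{-1/2}$. Their relative changes are thus $O_\lambda(1)$ in the negative direction and $O_\lambda(\beta/\sqrt n)$ in the positive one. Since $y_0,\dots,y_d\le2$, the same bounds hold for the changes of the tests.

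In the negative direction, $|r/w|\le C_\varphi$, so (23) gives the first condition of (5). In the positive direction, the vector of the ratios $r/w$ has norm at most $2\beta$. By (23), for large $n$ the trap parts of $\mathbf b_+$ and $\mathbf a_+$ have norms at most $\beta/30$ and $2.1\beta$. The detector contributes $O_\lambda(\beta)$ to $\|\mathbf a_+\|$ and $\|\mathbf b_+\|$, and $O_\lambda(\beta^2/\sqrt n)$ to $\|\mathbf a_+\mathbf b_+\|$. The remaining conditions of (5) follow. ∎

### 4.3 Separation of the iteration counts

**Theorem 1** *Let $0<\tau\le1/4$ be rational, and let $\varphi\in\mathcal C_L$ be regular. There are $c>0$ and $n_0$ such that, for every $n\ge n_0$, there exist an LP (1) with at most $1/c$ equality constraints and an LCP (2) with a $\mathcal P$-matrix with the following properties. Both have rational data of encoding length polynomial in $n$ and a strictly feasible starting point with $\mathbf x^0\mathbf s^0=\mathbf e$.*

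*(a) For every $\beta\le\beta_\varphi$, Algorithm 1 with $\varphi$ satisfies $\mu^{k+1}\le(1-c)\mu^k$. For $0<\varepsilon<n$, it reaches $\mathbf x^T\mathbf s\le\varepsilon$ within $\lceil c^{-1}\log(n/\varepsilon)\rceil$ iterations.*

*(b) Let $\psi\in\mathcal C_L$, $\operatorname{dist}(\varphi,\psi)\ge1/L$ and $\beta\le1/8$. Every $\psi$-run that halves the gap has at least $c\sqrt n$ steps on the LP and at least $2^{cn}$ steps on the LCP.*

*(c) The same lower bounds hold for the number of segments of every polygonal path in $\mathcal N$ that halves the gap from the starting point.*

*Proof* By Lemmas 9 and 10, both sequences of problems carry the detector, with $T_n\ge\lambda^2\sqrt n/41$ and $T_n\ge2^{\lambda n}$, respectively. The LP has $5d-3$ equality constraints. Part (a) is Lemma 7, and parts (b) and (c) are Lemma 8. ∎

The problems do not depend on $\beta$. Thus the theorem also covers neighbourhoods whose radius shrinks with the handicap of $M$.

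If $\psi$ is not an affine function of $\varphi$ on $[1,1/\tau]$, then part (b) applies to it for all large $L$. In particular, we obtain the following statement about the variants tested in [8].

**Corollary 1** *Let $\beta=\tau=1/8$, and let $\varphi$ be any one of $t$, $\sqrt t$ and $t-\sqrt t$. There are LPs and $\mathcal P$-matrix LCPs with central starting points on which Algorithm 1 with $\varphi$ converges linearly at a rate independent of $n$. With either of the other two functions, halving the gap takes $\Omega(\sqrt n)$ iterations on the LPs and $2^{\Omega(n)}$ on the LCPs, for any step-lengths.*

For $t-\sqrt t$ and these parameters, Theorem 1 of [8] gives a run that halves the gap of any LP in $O(\sqrt n)$ steps. Hence the order of our LP bound is best possible.

At a small loss, one sequence of problems separates $\varphi$ from all such functions at once.

**Corollary 2** *Let $0<\tau\le1/4$ be rational, let $\varphi$ be regular and let $\beta\le\beta_\varphi$. For all large $n$, there are an LP and a $\mathcal P$-matrix LCP with central starting points on which Algorithm 1 with $\varphi$ needs $O(\log n\,\log(n/\varepsilon))$ iterations for $0<\varepsilon\le1$. Let $\psi$ be any transforming function that is not an affine function of $\varphi$ on $[1,1/\tau]$. If $n$ is large in terms of $\psi$, every $\psi$-run that halves the gap has at least $\sqrt n/\log n$ steps on the LP and at least $2^{n/\log n}$ on the LCP.*

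*Proof* Apply Theorem 1 with $L=L(n)$ tending to infinity so slowly that $n\ge n_0$ and $c\ge1/\log n$. Each fixed $\psi$ satisfies the assumptions of part (b) once $L(n)$ is large enough. ∎

## 5 Conclusion

We showed that the transforming function can change the order of the iteration count of an Ai–Zhang type algorithm, even from a central starting point. The ratio can be of order $\sqrt n$ for LP and exponential for $\mathcal P$-matrix LCPs, and changing the step-lengths does not remove it. Every regular function wins on some problems, so no function in this framework dominates the others instance by instance. On the same problems, the winning long-step algorithm beats all narrow-neighbourhood trajectories by the same margins.

Our problems are tailored to $\varphi$ and $\tau$, and their constants are very large, so they do not contradict the Netlib results of [8]. The lower bounds concern the first halving of the gap. It remains open whether the factor $\sqrt n$ for LP can persist over a number of halvings that grows with $n$, and which natural problem classes make all variants comparable.
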